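# Every VC Class Has Retained Sets of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearly uniform validation gives strong error bounds for a classifier with a small retained set, that is, a few training examples such that training on any subset of the data that contains them reproduces the classifier. This paper asks which classes can be trained so that retained sets stay bounded as the data grow. For binary labels, these are exactly the classes of finite VC dimension. More precisely, every class of VC dimension $d$ has a stable sample compression scheme whose size depends only on $d$. The size is triply exponential in $d$. Earlier general bounds depended on the cardinality or the Littlestone dimension of the class, and both can be infinite. As a consequence, every VC class has a consistent learner whose conditional mutual information is bounded independently of the number of examples.

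**Keywords:** retained set, stable compression, VC dimension, nearly uniform, committee selection

## 1. Introduction

The subject of this paper is the retained set of Bax (2008). A set of training examples is retained if deleting any of the other examples leaves the trained classifier unchanged. The support vectors of a support vector machine are the standard example. With a small retained set, many subsets of the data produce copies of the same classifier. Bax uses these copies to remove a logarithmic factor from the compression bound of Littlestone and Warmuth (1986). He suggests that other training methods might be modified to have small retained sets.

We ask how far that suggestion can go. If the training method may be designed freely, for which classes can the retained set be bounded independently of the number of examples? Finite VC dimension is necessary, and we show that it is sufficient. The method is deterministic, ignores the order of the examples, and uses no side information.

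Methods with bounded retained sets are now called *stable compression schemes* (Bousquet et al., 2020; Hanneke and Kontorovich, 2021). If stability is not required, then every class of VC dimension $d$ has a compression scheme of size $2^{O(d)}$ (Moran and Yehudayoff, 2016), and even of size about $d^2$ (Cai et al., 2026; Huang and Lu, 2026). Stability is a real restriction. Hanneke and Shaeiri (2026) construct classes that have ordinary schemes of size $O(d)$ but need stable schemes of size $\Omega(d^2)$. They ask whether $O(d^2)$ always suffices.

Stable schemes are known for special families, such as halfspaces and maximum classes (Bousquet et al., 2020). For a general finite class $\mathcal H$, Huang and Lu (2026) obtain size $O(d\log^2(2+\log|\mathcal H|/d))$. Zhou et al. (2026) replace $\log|\mathcal H|$ by the Littlestone dimension, which is infinite for any class that contains the thresholds on a line. To our knowledge, no bound in terms of $d$ alone was known, however large. The bound proved here is far above quadratic, so it does not settle the question of Hanneke and Shaeiri.

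The proof treats subclasses of $\mathcal H$ as voters. Each voter prefers sets of examples that eliminate more of its classifiers. A theorem from social choice provides one small committee of examples that nearly all voters like at least as much as any given small challenger (Cheng et al., 2020; Jiang et al., 2020). Our first new step selects such a committee stably. The retained set for this step depends on the number of voters, but the size of the committee does not. Our second new step uses committees to grow a tree of subclasses. Since many branches share a few examples, a label that stayed undecided on many branches would force a large shattered set.

Some other ingredients have precedents. Choosing examples to make a subclass as small as possible is the main device in bounds on recursive teaching dimension (Hu et al., 2017). Bousquet et al. (2019) combine the minimax theorem with sampling to dominate several orders at once. Our way of extending a shattered set comes from the usual inductive proof of the lemma of Sauer (1972).

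Section 2 gives definitions and states the goal. Section 3 gives rules for building stable functions. Section 4 selects committees. Section 5 uses a committee to split many subclasses at once. Section 6 presents the training method and proves the main theorem. Section 7 derives a converse, an error bound, and an information bound. Section 8 discusses what remains open.

## 2. Definitions, Notation, and Goals

Let $\mathcal H$ be a nonempty class of *classifiers*, which are functions from inputs to labels. A classifier $h$ is *right* on an example $z=(x,y)$ if $h(x)=y$, and *wrong* otherwise. A *sample* is a finite set of examples. A classifier is *consistent* with a sample if it is right on all of its examples. For $F\subseteq\mathcal H$ and a sample $A$, define

$$F[A]=\{h\in F: h\text{ is consistent with }A\}.$$

Write $F[z]$ for $F[\{z\}]$. A sample $S$ is *realizable* if $\mathcal H[S]\ne\emptyset$.

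A subclass $F$ *shatters* a tuple of $n$ examples if its members produce all $2^n$ patterns of right and wrong on the tuple. In particular, $F$ shatters the empty tuple exactly when $F\neq\emptyset$. Let $d$ be the greatest length of a tuple shattered by $\mathcal H$. For binary labels, $d$ is the VC dimension. The construction works for any label set, and then $d$ is the graph dimension.

Let $f$ be a function on samples, with values in any set. Call $f$ *$r$-stable* if each sample $S$ can be assigned a subset $R(S)\subseteq S$, with $|R(S)|\le r$, so that

$$R(S)\subseteq Q\subseteq S\quad\Longrightarrow\quad f(Q)=f(S)\ \text{ and }\ R(Q)=R(S).$$

Call $R(S)$ the *retained set*.

The goal is an $r$-stable function $g$ from samples to classifiers such that $g(S)$ is consistent with every realizable $S$, and $r$ depends only on $d$. The classifier $g(S)$ need not belong to $\mathcal H$. Then $R(S)$ has the property that Bax (2008) requires of a retained set. Also, compressing by $R$ and reconstructing by $g$ is a stable compression scheme in the sense of Bousquet et al. (2020).

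Fix a linear order on samples. The word *first*, applied to samples, refers to this order.

## 3. Three Ways to Build Stable Functions

Any fixed function of the value of an $r$-stable function is $r$-stable. We need three more rules. Throughout, $L$ is a linearly ordered set with a least element $\bot$ and a greatest element $\top$.

**Theorem 1**

*(a) (Composition.) Let $f$ be $r$-stable. For each value $v$ of $f$, let $f_v$ be $r'$-stable. Then $S\mapsto(f(S),f_{f(S)}(S))$ is $(r+r')$-stable.*

*(b) (First witness.) Let $\mathcal A$ be a fixed family of samples of size at most $k$. The function that returns the first member of $\mathcal A$ contained in $S$, or reports that there is none, is $k$-stable.*

*(c) (Threshold search.) For each interval $I\subseteq L$, including the empty interval, let $f_I$ be an $r$-stable function with values in $\{0,1\}$. Suppose that $I\subseteq I'$ implies $f_I\le f_{I'}$. Fix $a\in L$. Suppose that whenever $f_{[a,\top]}(S)=1$, there is a $c\ge a$ with*

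$$f_{[a,c]}(S)=1\quad\text{and}\quad f_{[a,c)}(S)=0.\tag{1}$$

*Then $c$ is unique. The function that returns $c$, or reports that $f_{[a,\top]}(S)=0$, is $2r$-stable.*

**Proof** In each part, we specify a retained set and let $Q$ lie between it and $S$.

(a) Retain the union of the retained sets for $f$ and $f_{f(S)}$. Then $f(Q)=f(S)$, so the same second function is applied to $Q$ and to $S$. Both values and both retained sets are unchanged.

(b) Retain the witness, or nothing if there is none. The witness is still contained in $Q$, and passing to $Q$ creates no new witness.

(c) If $c<c'$, then $[a,c]\subseteq[a,c')$, so $c$ and $c'$ cannot both satisfy (1). If $c$ exists, retain the union of the retained sets for $f_{[a,c]}$ and $f_{[a,c)}$. Then (1) holds for $Q$ with the same $c$. By uniqueness, the value and the retained set are unchanged. If $c$ does not exist, use the retained set for $f_{[a,\top]}$. ■

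In part (c), deleting examples may change $f_I$ for many intervals, in either direction. Monotonicity in $I$ is what lets two intervals fix the result of the whole search.

## 4. Undominated Committees

A *panel* consists of voters $w=1,\ldots,n$, weights $p_w\ge0$ that sum to one, and utility functions $u_w$ from samples to $L$. Utilities are monotone: $A\subseteq A'$ implies $u_w(A)\le u_w(A')$. For samples $Z$ and $K$, define

$$p(Z\succ K)=\sum_{w:\ u_w(Z)>u_w(K)}p_w.$$

Call $K\subseteq S$ *$(k,\varepsilon)$-undominated in $S$* if $p(Z\succ K)\le\varepsilon$ for every $Z\subseteq S$ with $|Z|\le k$. In this section, the panel is fixed, and $k$ and $\ell$ are positive integers.

### 4.1 Review of Existence

The next two theorems are weaker forms of results of Cheng et al. (2020) and Jiang et al. (2020). We include proofs for completeness.

**Theorem 2** *Let $K$ be a random sample with finitely many possible values. There is a union $K^*$ of at most $\ell$ of these values, determined by the panel and the distribution of $K$, such that for every sample $Z$,*

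$$p(Z\succ K^*)\le 2\,\mathbb E\,p(Z\succ K)+\frac1\ell.$$

**Proof** Let $c_w$ be the least value of $u_w(K)$ with $P[u_w(K)\le c_w]\ge1/2$. Then $P[u_w(K)<c_w]<1/2$. By monotonicity, the union of $\ell$ independent copies of $K$ has utility below $c_w$ with probability at most $2^{-\ell}\le 1/\ell$. So some such union has utility below $c_w$ only for voters of total weight at most $1/\ell$. Let $K^*$ be the first such union.

For any other voter, $u_w(Z)>u_w(K^*)$ implies $u_w(Z)>c_w$, and so $P[u_w(Z)>u_w(K)]\ge1/2$. Multiply by $p_w$ and sum. ■

**Theorem 3** *Every nonempty sample $S$ has a nonempty subset of size at most $k\ell^2$ that is $(k,3/\ell)$-undominated in $S$.*

**Proof** Take any distribution on nonempty subsets $Z\subseteq S$ of size at most $k$. Let $K$ be the union of $\ell$ independent draws, and let $Z$ be one more draw. If $u_w(Z)>u_w(K)$, then $Z$ is strictly best for $w$ among $\ell+1$ i.i.d. draws. So $\mathbb E\,p(Z\succ K)\le1/\ell$.

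By the minimax theorem for finite games, there is a random nonempty $K\subseteq S$ of size at most $k\ell$ such that $\mathbb E\,p(Z\succ K)\le1/\ell$ for every such $Z$. Apply Theorem 2. The empty $Z$ is never strictly preferred to any sample. ■

### 4.2 Stable Selection

Returning the first undominated committee need not give a small retained set. There may be many earlier committees, each ruled out by a different challenger. Instead, we relax the problem until threshold searches can solve it, one voter at a time.

**Theorem 4** *There is a $2k\ell^2(3n\ell)^n$-stable function that returns, for each nonempty sample $S$, a nonempty $K\subseteq S$ of size at most $k\ell^3$ that is $(k,9/\ell)$-undominated in $S$.*

**Proof** A *candidate* is a nonempty subset of $S$ of size at most $k\ell^2$. A *challenger* is a subset of $S$ of size at most $k$. Challenger $Z$ *defeats* candidate $K$ if $p(Z\succ K)>3/\ell$. Let $s=n\ell$.

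*Boxes.* For $0\le j\le n$, a *$j$-box* is a sequence $B=(I_1,\ldots,I_j)$ of intervals of $L$. Candidate $K$ *lies in* $B$ if $u_w(K)\in I_w$ for all $w\le j$. Challenger $Z$ *crosses* $I_w$ if $I_w$ has both an element less than $u_w(Z)$ and an element at least $u_w(Z)$. It is *clear of* $B$ if it crosses none of $I_1,\ldots,I_j$.

Define which boxes are *rich* for $S$ by downward induction on $j$.

- An $n$-box $B$ is rich if some candidate lying in $B$ is defeated by no challenger clear of $B$.
- For $j<n$, a $j$-box $B$ is rich if there are $a_0\le a_1\le\cdots\le a_s$ in $L$ such that all $s$ boxes $(B,[a_{i-1},a_i])$ are rich. The $a_i$ may coincide.

Downward induction gives three facts.

1. Enlarging an interval of a rich box leaves it rich, since this can only add candidates and remove clear challengers.
2. Whether $B$ is rich depends on $I_w$ only through the set of candidates with $u_w(K)\in I_w$ and the set of challengers that cross $I_w$. A box in which no candidate lies is not rich.
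3. If $S\neq\emptyset$, then the $0$-box is rich. To see this, take an undefeated candidate $K$ from Theorem 3, and use $a_0=\cdots=a_s=u_w(K)$ for each voter $w$.

*Claim.* For each $j$-box $B$, there is a $2k\ell^2(3s)^{n-j}$-stable function that reports whether $B$ is rich. When $B$ is rich, it also returns a list of $s^{n-j}$ candidates, with repetition allowed. Each challenger clear of $B$ defeats at most a fraction $(n-j)/s$ of the list.

*The case $j=n$.* Find the first candidate $K$ lying in $B$. If there is none, then $B$ is not rich. Otherwise, find the first challenger that is clear of $B$ and defeats $K$. For a clear challenger, every voter's comparison has the same outcome for all candidates lying in $B$. So if such a challenger exists, then it defeats them all, and $B$ is not rich. If none exists, then $B$ is rich, and we return the list $(K)$. By Theorem 1(a) and (b), this retains at most $k\ell^2+k\le2k\ell^2$ examples.

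*The case $j<n$.* Let $f_I(S)$ indicate whether $(B,I)$ is rich. By induction, $f_I$ is $r'$-stable, where $r'=2k\ell^2(3s)^{n-j-1}$. By Fact 1, it is monotone in $I$.

We check the remaining condition of Theorem 1(c). Given $a$ and $S$, let $J$ be the finite set consisting of $a$ and the values of $u_{j+1}$ on candidates and challengers that are at least $a$. Let $I$ be an interval with least element $a$. A challenger $Z$ crosses $I$ exactly when $u_{j+1}(Z)\in I\setminus\{a\}$. So Fact 2 gives

$$f_I(S)=f_{[a,\ \max(J\cap I)]}(S).$$

Also, $f_\emptyset(S)=0$. Hence, if $f_{[a,\top]}(S)=1$, then the least $c\in J$ with $f_{[a,c]}(S)=1$ satisfies (1).

Set $a_0=\bot$. For $i=1,\ldots,s$, let $a_i$ be the result of the threshold search that starts at $a_{i-1}$. If a search fails, report that $B$ is not rich. If all succeed, then $B$ is rich by definition, and we return the concatenation of the lists for the boxes $(B,[a_{i-1},a_i])$.

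To see that a report of failure is correct, suppose that $a'_0\le\cdots\le a'_s$ witness that $B$ is rich. We have $a_0\le a'_0$. If $a_{i-1}\le a'_{i-1}$, then $(B,[a_{i-1},a'_i])$ is rich by Fact 1. So search $i$ succeeds, with $a_i\le a'_i$. By induction, no search fails.

Each search retains at most $2r'$ examples, and each list retains at most $r'$. By Theorem 1(a), the total is at most $3sr'$.

A challenger $Z$ crosses $[a_{i-1},a_i]$ exactly when $a_{i-1}<u_{j+1}(Z)\le a_i$. This holds for at most one $i$. So a challenger clear of $B$ is clear of all but at most one of the $s$ new boxes. It defeats at most a fraction

$$\frac1s+\frac{n-j-1}{s}=\frac{n-j}{s}$$

of the concatenated list. This proves the claim.

*Rounding.* Apply the claim to the $0$-box, which is rich by Fact 3. Every challenger is clear of this box. So for $K$ drawn uniformly from the list, and every challenger $Z$,

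$$\mathbb E\,p(Z\succ K)\le\frac3\ell+\frac ns=\frac4\ell.$$

Return the set $K^*$ from Theorem 2. It has size at most $k\ell^3$, and it is $(k,9/\ell)$-undominated. It is a fixed function of the list, so it needs no further retained examples. ■

The retained set in Theorem 4 is much larger than the committee. Section 6 depends on the committee having a size that does not involve $n$.

## 5. Splitting Many Subclasses at Once

Let $F_1,\ldots,F_n$ be subclasses of $\mathcal H$, possibly empty or repeated, with weights $p_w\geq 0$ that sum to one. The next theorem finds one committee $K$ and, for each subclass, a random example $z\in K$. For any small sample $Z\subseteq S$, one of two things usually holds. Either consistency with $K$ forces consistency with $Z$ within the subclass, or some member is consistent with $Z$ and wrong on $z$.

**Theorem 5** *Let $k\ge1$ and $\ell\ge36$ be integers, and let $b=k^2\ell^5$. There is a $2^{2n^2b}$-stable function that returns, for each nonempty sample $S$, a nonempty $K\subseteq S$ with $|K|\le b$ and distributions $\nu_1,\ldots,\nu_n$ on $K$. For every $Z\subseteq S$ with $|Z|\le k$,*

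$$P\big[F_w[K]\not\subseteq F_w[Z]\ \wedge\ F_w[Z]\subseteq F_w[z]\big]\le\frac{36}{\ell},\tag{2}$$

*where the probability is over $w$ drawn according to $p$ and $z$ drawn according to $\nu_w$.*

**Proof** Let $L$ be the set of all subsets of $\mathcal H$. Give it a linear order that extends reverse inclusion, so that $F'\subsetneq F$ implies $F'>F$. Define $u_w(A)=F_w[A]$. These utilities are monotone.

Let $N=k\ell^2$. Apply Theorem 4 with $Nk$ in place of $k$. It returns a nonempty $K$ of size at most $Nk\ell^3=b$ that is $(Nk,9/\ell)$-undominated.

Say that $Z$ *blocks* a pair $(w,z)$, with $z\in K$, if the event in (2) holds. Let $\mu$ be any distribution on subsets $Z\subseteq S$ of size at most $k$. Call voter $w$ *stuck* if, for every $z\in K$, a draw from $\mu$ blocks $(w,z)$ with probability greater than $18/\ell$.

Draw $Z_1,\ldots,Z_N$ independently from $\mu$, and let $Z^*$ be their union. Let $w$ be stuck. The probability that some pair $(w,z)$ is blocked by no $Z_i$ is at most

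$$b\left(1-\frac{18}{\ell}\right)^N\le(k\ell)^5e^{-18k\ell}\le\frac12.$$

Suppose that every pair $(w,z)$ is blocked by some $Z_i$. Then $F_w[Z^*]\subseteq F_w[z]$ for all $z\in K$, so

$$F_w[Z^*]\subseteq F_w[K].$$

The inclusion is strict, because a blocking $Z_i$ satisfies $F_w[Z^*]\subseteq F_w[Z_i]$ and $F_w[K]\not\subseteq F_w[Z_i]$. Hence each stuck voter strictly prefers $Z^*$ to $K$ with probability at least $1/2$.

Since $|Z^*|\le Nk$, we always have $p(Z^*\succ K)\le9/\ell$. So the stuck voters have total weight at most $18/\ell$. For each other voter, choose $z(w)\in K$ so that $(w,z(w))$ is blocked with probability at most $18/\ell$. Choose $z(w)$ arbitrarily for stuck voters. Then a draw from $\mu$ blocks $(w,z(w))$ with overall probability at most $36/\ell$.

This holds for every $\mu$. By the minimax theorem, some distribution on maps $w\mapsto z(w)$ achieves $36/\ell$ against every $Z$. Its marginals $\nu_w$ satisfy (2).

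It remains to choose the $\nu_w$ stably. Define the *pattern* of $Z$ to be the set of pairs that it blocks. There are at most $2^{nb}$ possible patterns. For each one, use Theorem 1(b) to determine whether it is the pattern of some $Z\subseteq S$ with $|Z|\le k$. Condition (2) depends on $S$ only through $K$ and the set of patterns that occur. Choose the $\nu_w$ from this information by a fixed rule. The number of retained examples is at most

$$2k^2\ell^4(3n\ell)^n+k\,2^{nb}\le b\,2^{n^2b}\le2^{2n^2b}.$$

■

## 6. A Training Method with Bounded Retained Sets

Section 6.1 builds a tree of subclasses from the sample. Section 6.2 shows that most paths through the tree end in an empty subclass. Section 6.3 uses the paths as voters to define the classifier.

### 6.1 Building the Tree

Assume that $d$ is finite. Set

$$t=d+1,\qquad \ell=180t,\qquad k_t=1,$$

and, for $j=t,\ldots,1$, set

$$k_{j-1}=k_j^4\,\ell^6,\qquad M_j=5t\,k_j.$$

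Solving the recurrence gives $k_0=\ell^{\,2(4^t-1)}$.

Let $S$ be a nonempty sample. Each node $w$ of the tree has a subclass $F_w$ and a weight $p_w$. The root has subclass $\mathcal H$ and weight one. For $j=1,\ldots,t$, round $j$ creates the nodes at depth $j$. Start with $U_{j,0}=\emptyset$. For $a=1,\ldots,M_j$, do the following.

1. Apply Theorem 5, with $k=k_j$, to the subclasses $F_w[U_{j,a-1}]$, where $w$ ranges over *all* nodes at depth $j-1$, with weights $p_w$. Call the results $K_{j,a}$ and $\nu_{w,a}$.
2. For each such $w$ and each $z\in K_{j,a}$, create a child $(w,a,z)$ of $w$. Its weight is $p_w\,\nu_{w,a}(z)/M_j$. Its subclass is $F_w[U_{j,a-1}]\setminus F_w[z]$, the members of $F_w$ that are consistent with $U_{j,a-1}$ and wrong on $z$.
3. Set $U_{j,a}=U_{j,a-1}\cup K_{j,a}$.

Call $U_j=U_{j,M_j}$ the *pool* of round $j$. All nodes at depth $j-1$ share this pool.

Both $|U_j|$ and the number of children of a node at depth $j-1$ are at most

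$$M_jk_j^2\ell^5=\frac{k_{j-1}}{36\,k_j}.$$

So there are at most $k_0$ nodes at each depth. With $U_{t+1}=\emptyset$, we also have, for $0\le j\le t$,

$$|U_{j+1}|+1\le k_j\qquad\text{and}\qquad\prod_{i=j+1}^{t}|U_i|\le k_j.\tag{3}$$

Define a *random path* as follows. Start at the root. From a node $w$ at depth $j-1$, draw $a$ uniformly from $\{1,\ldots,M_j\}$, draw $z$ from $\nu_{w,a}$, and move to $(w,a,z)$. The path visits each node with probability equal to its weight. Let

$$\mathcal H=G_0\supseteq G_1\supseteq\cdots\supseteq G_t$$

be the subclasses along the path.

### 6.2 Most Paths End in an Empty Subclass

**Theorem 6** *For every nonempty sample $S$,*

$$P[G_t\ne\emptyset]\le\frac15,$$

*where the probability is over the random path.*

**Proof** Call a node at depth $j$ *full* if its subclass shatters some tuple in $U_{j+1}\times\cdots\times U_t$. A node at depth $t$ is full exactly when its subclass is nonempty. The root is not full, since $t>d$.

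Let $w$ be a node at depth $j-1$. Suppose that more than $k_j$ indices $a$ have a full child $(w,a,z)$. By (3), there are at most $k_j$ tuples in $U_{j+1}\times\cdots\times U_t$. So two children $(w,a,z)$ and $(w,a',z')$, with $a<a'$, shatter the same tuple $\tau$.

Every classifier of the first child is wrong on $z$. Every classifier of the second child is right on $z$, because

$$z\in K_{j,a}\subseteq U_{j,a'-1}.$$

Both subclasses are contained in $F_w$. So $F_w$ shatters $(z,\tau)$, and $w$ is full.

Hence, from a node that is not full, the path moves to a full node with probability at most $k_j/M_j=1/(5t)$. Sum over the $t$ steps. ■

### 6.3 The Classifier

Given an input $x$, a path votes as follows. Find the least $j\in\{1,\ldots,t\}$ such that $G_{j-1}[U_j]$ is nonempty and all of its members give $x$ the same label. The path votes for that label. If there is no such $j$, then the path abstains.

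Define $g(S)(x)$ to be the label for which the random path votes with probability greater than $1/2$. If there is no such label, or if $S$ is empty, use a fixed default label. The probabilities are finite sums of weights, so $g$ is deterministic.

**Theorem 7** *The classifier $g(S)$ is consistent with $S$ for every realizable sample $S$. The function $g$ is $r$-stable, where*

$$\log_2 r=\big(180(d+1)\big)^{6\cdot4^{d+1}}.$$

*In particular, every class of VC dimension $d\geq 1$ has a stable sample compression scheme of size $2^{2^{2^{O(d)}}}$.*

**Proof** *Consistency.* Fix a realizable $S$ and an example $z^*=(x,y)\in S$. For $0\le j\le t$, let

$$Z_j=U_{j+1}\cup\{z^*\}.$$

These subsets of $S$ do not depend on the path. By (3), $|Z_j|\le k_j$.

Say that the path *fails in round $j$* if $G_{j-1}[U_j]$ contains a classifier that is wrong on $z^*$, and also $G_j[Z_j]=\emptyset$. We bound the probability of this event.

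Suppose that the path moves from $w$ to $(w,a,z)$ in round $j$ and fails. Let $F=F_w[U_{j,a-1}]$. The set $F[K_{j,a}]$ contains $G_{j-1}[U_j]$, so it contains a classifier that is wrong on $z^*\in Z_j$. Hence

$$F[K_{j,a}]\not\subseteq F[Z_j].$$

Also, $G_j[Z_j]=F[Z_j]\setminus F[z]$ is empty, so

$$F[Z_j]\subseteq F[z].$$

This is the event in (2), with $Z=Z_j$, for step $a$ of round $j$. Given $a$, the pair $(w,z)$ has the distribution used in (2). The set $Z_j$ is built after this step, but (2) holds for every subset of $S$ of size at most $k_j$. So the path fails in round $j$ with probability at most $36/\ell=1/(5t)$.

Together with Theorem 6, this shows that with probability at least $3/5$, the path never fails and $G_t=\emptyset$. We show that every such path votes for $y$.

Suppose that the path reaches round $j$ without voting, and that $G_{j-1}[Z_{j-1}]\ne\emptyset$. This holds for $j=1$, since $S$ is realizable. Then $G_{j-1}[U_j]$ contains a classifier that is right on $z^*$. There are two cases.

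- If all members of $G_{j-1}[U_j]$ are right on $z^*$, then the path votes for $y$.
- Otherwise, the members disagree at $x$, and the path does not vote in round $j$. Since it does not fail, $G_j[Z_j]\ne\emptyset$.

The second case cannot occur in all $t$ rounds, because $G_t=\emptyset$. So the path votes for $y$. Therefore $g(S)(x)=y$.

*Stability.* The classifier $g(S)$ is a fixed function of the results of $\sum_j M_j\le tk_0$ applications of Theorem 5. The subclasses and weights for each application are determined by the results of earlier ones. (If $S$ is empty, then the first application finds no candidate, and training stops.) Each application has $n\le k_0$ and $b\le k_0$. By Theorem 1(a), the number of retained examples is at most

$$tk_0\,2^{2k_0^3}\le2^{3k_0^3}.$$

Finally, $3k_0^3=3\ell^{\,6\cdot4^t-6}\le\ell^{\,6\cdot4^t}$. ■

## 7. Analysis

This section combines Theorem 7 with three known arguments. Labels are binary.

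### 7.1 Which Classes Have Bounded Retained Sets

**Theorem 8** *A class has an $r$-stable training method that is consistent on realizable samples, for some finite $r$, if and only if its VC dimension is finite.*

**Proof** Theorem 7 gives one direction. The other is the edge-counting argument for non-clashing teaching (Kirkpatrick et al., 2019). Take $n$ shattered inputs, and consider two labelings that differ at one input. If neither retains its example at that input, then both produce the classifier trained on their $n-1$ common examples. That classifier cannot be consistent with both. There are $n2^{n-1}$ such pairs, so $n2^{n-1}\le r2^n$. Hence $n\le2r$. ■

### 7.2 Nearly Uniform Error Bounds

Let $C$ be a sequence of $m$ examples drawn i.i.d. from a distribution $D$. Let $E_D(h)$ be the probability that $h$ is wrong on a draw from $D$. Let $g^*$ be the result of applying $g$ to the set of examples in $C$. We assume that the events below are measurable, which is automatic for a countable input space.

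**Theorem 9** *Suppose that $E_D(h)=0$ for some $h\in\mathcal H$. Let $r$ be as in Theorem 7, and let $m\ge r+2$. Then, with probability at least $1-\delta$,*

$$E_D(g^*)\le\frac{r\ln2+\ln(1/\delta)}{\lfloor(m-r)/2\rfloor},$$

*where the probability is over $C$.*

**Proof** We follow Bax (2008, Theorem 6). Let $\varepsilon$ be the RHS, and assume $\varepsilon<1$. Let $q=\lceil(m+r)/2\rceil$. Call a set of $q$ positions *misvalidated* if the classifier trained on it has error at least $\varepsilon$ but is right on the other $m-q$ examples. Each fixed set is misvalidated with probability at most $(1-\varepsilon)^{m-q}$.

Almost surely, $C$ is realizable. Choose $r$ positions that include an occurrence of each retained example. Every set of $q$ positions that contains them produces $g^*$, which is consistent with $C$. So $E_D(g^*)\ge\varepsilon$ implies at least $\binom{m-r}{q-r}$ misvalidations. By Markov's inequality, this has probability at most

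$$\binom{m-r}{q-r}^{-1}\binom mq(1-\varepsilon)^{m-q}=(1-\varepsilon)^{m-q}\prod_{i=0}^{r-1}\frac{m-i}{q-i}\le2^re^{-\varepsilon(m-q)}=\delta.$$

■

The rate $1/m$ was already attainable by other methods, with the optimal dependence on $d$ (Hanneke, 2016). Theorem 9 shows that counting copies of a single classifier can certify this rate for every VC class.

### 7.3 Information About the Training Set

Fix $m$ pairs of examples. Let independent fair bits $\sigma=(\sigma_1,\ldots,\sigma_m)$ select one example from each pair, and let $g_\sigma$ be the classifier trained on the selected examples. The *conditional mutual information* of Steinke and Zakynthinou (2020a) is the mutual information $I(\sigma;g_\sigma)$, averaged over the pairs.

They obtain a bound of $O(d\log m)$ for VC classes, and they ask whether $O(d)$ is possible (Steinke and Zakynthinou, 2020b). Haghifam et al. (2021) show that no function of $d$ suffices for consistent learners that must return a member of $\mathcal H$. For recent work on these questions, see Hanneke and Wang (2026). Theorem 7 removes all dependence on $m$ for a consistent learner with unrestricted output.

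**Theorem 10** *For every $m$ and every choice of the pairs, $I(\sigma;g_\sigma)\le2r\ln2$, with $r$ as in Theorem 7.*

**Proof** We follow Haghifam et al. (2021, Theorem 3.4). Let $\sigma^i$ be $\sigma$ with bit $i$ flipped. Since the bits are independent,

$$I(\sigma;g_\sigma)\le\sum_iI\big(\sigma_i;g_\sigma\mid(\sigma_j)_{j\ne i}\big)=\ln2\sum_iP[g_\sigma\ne g_{\sigma^i}].$$

For each $\sigma$, mark one position for each retained example. If position $i$ is marked for neither $\sigma$ nor $\sigma^i$, then both classifiers equal the one trained on the other $m-1$ positions. At most $r$ positions are marked for each $\sigma$, so the last sum is at most $2r$. ■

## 8. Discussion

Theorem 7 is an existence result, and its bound is too large for numerical use. Two of the three exponentials come from the recurrence for $k_j$, because each round needs more branches than there are tuples in the later pools. The third comes from Theorems 4 and 5, whose retained sets are at least exponential in the number of voters. Polynomial bounds in those two theorems would give a doubly exponential scheme. The true growth rate is at least quadratic (Hanneke and Shaeiri, 2026), and we do not determine it.

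The classifier $g(S)$ generally lies outside $\mathcal H$, and this cannot be avoided. For some classes, learners that must return a member of the class need an extra logarithmic factor in sample size (Bousquet et al., 2020). A retained set bounded in terms of $d$ would remove that factor, as in Theorem 9.

The method is also not efficient. Bax (2008) asks for small retained sets for set covering machines and decision list machines. When these machines use a bounded number of features from a family of finite VC dimension, Theorem 7 gives a training method that fits every sample they can fit, with retained sets that do not grow with the data. It remains to find methods for these classes that have practical running times and retained sets of practical size.
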